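\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,enumerate}
\allowdisplaybreaks
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\newcommand{\rma}{{\mathrm a}}
\newcommand{\rmo}{{\mathrm o}}
\newcommand{\rmT}{{\mathrm T}}
\newcommand{\im}{\sqrt{-1}\,}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent{\em Proof.}\ }
\newcommand{\qed}{\hfill$\square$\bigskip}
\newcommand{\fin}{\hfill$\Diamond$}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{example}{Example}
\newenvironment{exmpl}{\begin{example}\upshape}{\end{example}}
\newtheorem{remark}{Remark}
\newenvironment{rem}{\begin{remark}\upshape}{\end{remark}}

\title{\bf\Large True Zero-Input Time of Infinite-Horizon Sparse Optimal Control:
Delay behind the Minimum Time and Its Growth as the Weight Is Removed}
\author{Claude}
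\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
The duration of sparse optimal control is studied for a stabilizable discrete-time plant with bounded inputs, where the fuel spent at time $k$ is weighted by $\alpha^k$, $\alpha>1$. An optimal input is known to stop in finite time, but the available estimate of this time can be exponentially too large. Suppose that the plant has order $n\geq2$, at most $n$ inputs, and no eigenvalue with modulus in $[1/\alpha,1)$. It is shown that the worst delay of an optimal input behind the minimum time, over all such plants and all feasible initial states, is $\frac{\alpha+1}{\alpha-1}\bigl(n+O(\sqrt{n\log n})\bigr)$. The limit $\alpha\downarrow1$ is then examined. For a fixed plant with eigenvalues on the unit circle, the longest duration from states near the origin, multiplied by $\log\alpha$, converges to a constant determined by the size of the largest Jordan block on the circle. For undamped oscillators with random frequencies and a generic initial state, the duration has order $(\alpha-1)^{-s/(s+2)}$ and the wasted fuel has order $(\alpha-1)^{2/(s+2)}$ in probability. The integer $s$ is read from a linear program and equals one for a single input.

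\medskip\noindent
{\bf Keywords:} sparse control, infinite horizon, zero-input time, minimum time, Jordan block, Diophantine approximation.
\end{abstract}

\section{Introduction}
Minimizing the $1$-norm of a control input saves fuel and lets the actuators rest for long periods \cite{AtF66,NQN16}. Oishi, Iwata, and Nagahara \cite{OIN26} recently treated this problem in discrete time over the infinite horizon. To allow eigenvalues on the unit circle, they weighted the input at time $k$ by $\alpha^k$. They proved that an optimal input vanishes after a computable {\em zero-input time}, so that one finite-horizon problem gives the solution.

Their zero-input time is an upper estimate. It depends on a coordinate transformation and a controllability constant, and it exceeds the optimal cost, which can be exponential in the time needed to steer the plant. This leaves open how long the optimal input really lasts. In particular, how much later than a time-optimal input can it finish? Since $\alpha$ is introduced only to stop the controller from postponing its action, one would also like to know how much time is lost, and how much fuel is saved, when $\alpha$ is taken close to one.

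This paper gives the following answers.
\begin{enumerate}[(1)]
\item
Let $\alpha>1$. Consider plants of order $n\geq2$ with at most $n$ inputs and no eigenvalue with modulus in $[1/\alpha,1)$. The worst delay behind the minimum time is $\frac{\alpha+1}{\alpha-1}\bigl(n+O(\sqrt{n\log n})\bigr)$. The upper bound is explicit and does not involve the initial state or the conditioning of the plant. A single input suffices for the lower bound. Other spectra are covered by a more general form of the upper bound.

\item
Fix a plant whose largest Jordan block on the unit circle has size $r\geq1$. As $\alpha\downarrow1$, the longest duration from states near the origin is $(\kappa_r+o(1))/\log\alpha$. Here $\kappa_1=0$, $\kappa_2=1.278\ldots$, and $\kappa_r$ depends on $r$ alone.

\item
For undamped oscillators with random frequencies and a generic initial state, the orders of the duration and of the wasted fuel are determined. With one input they are $(\alpha-1)^{-1/3}$ and $(\alpha-1)^{2/3}$, whatever the number of oscillators.
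\end{enumerate}

Section~\ref{sec:problem} states the problem and Section~\ref{sec:switch} prepares the tools. The three results are proved in Sections~\ref{sec:delay}, \ref{sec:jordan}, and \ref{sec:osc}. Examples and conclusions follow in Sections~\ref{sec:examples} and \ref{sec:concl}. The longer proofs of the lemmas are placed in the appendices.

Finite duration caused by a decaying dual variable goes back to $\ell_1$-optimal feedback design \cite{DaP87}. Agrachev and Kazandjian \cite{AgK25} proved it by compactness for hyperbolic continuous-time plants with bounded inputs, and computed the time--fuel tradeoff of one continuous-time oscillator. Our estimates for linear recurrences use two known ideas. One is comparison with a Blaschke product, as in the bounds on functions of matrices in \cite{Nik06,SRW15}. The other is the pointwise inequality for exponential sums in \cite{BoE00}, from which Erd\'elyi \cite{Erd16} derived that a decaying sum of $n$ exponentials is concentrated on a time interval of length $O(n)$. Peaks of recurrences with bounded initial values are studied in \cite{PSS18,OsS25}. These works do not relate the duration to the minimum time. The constant $\kappa_r$ belongs to the theory of weighted polynomials \cite{MhS85}. The linear program in Section~\ref{sec:osc} rests on replacing an orbit by a torus, as is done for impulsive reachable sets in \cite{GoO07}.

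Throughout, $\|f\|_1$, $\|f\|_2$, and $\|f\|_\infty$ denote the usual norms of a sequence $f(k)$ $(k=0,1,\ldots)$. For an input, $\|u\|_1=\sum_{i,k}|u_i(k)|$. Logarithms are natural, and $\artanh c=\frac12\log\frac{1+c}{1-c}$.

\section{Considered Problem}
\label{sec:problem}
Let $(A_\rmo,B_\rmo)$ be a stabilizable pair with $n$ states and $m$ inputs. Choose $\alpha\geq1$ so that $\alpha A_\rmo$ has no eigenvalue of modulus one. The problem of \cite{OIN26} is
\begin{alignat*}{2}
P_\rmo:\ \ &\text{minimize}\ \ &&\sum_{k=0}^\infty\sum_{i=1}^m\alpha^k|u_{\rmo,i}(k)|\\
&\text{subject to}\ \ &&x_\rmo(k+1)=A_\rmo x_\rmo(k)+B_\rmo u_\rmo(k),\quad |u_{\rmo,i}(k)|\leq1,\\
&&&x_\rmo(0)=\xi,\quad \alpha^kx_\rmo(k)\to0\ \ (k\to\infty).
\end{alignat*}
Put $u(k)=\alpha^ku_\rmo(k)$, $A=\alpha A_\rmo$, and $B=\alpha B_\rmo$. Let $(A_\rma,B_\rma)$ be the anti-stable part of $(A,B)$, which is controllable. Its order is $n_\rma$, the columns of $B_\rma$ are $b_1,\ldots,b_m$, and the anti-stable part of $\xi$ is $\xi_\rma$. We assume $n_\rma\geq1$, since otherwise the optimal input is zero. For a summable $u$, the stable part of the state tends to zero automatically, and the problem becomes
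\[
P:\ \ \text{minimize}\ \ \|u\|_1\quad\text{subject to}\quad
\Psi(u):=-\sum_{k=0}^\infty A_\rma^{-k-1}B_\rma u(k)=\xi_\rma,\quad |u_i(k)|\leq\alpha^k .
\]
A summable input is {\em admissible} if it obeys the bounds, and {\em feasible} if also $\Psi(u)=\xi_\rma$.

The {\em duration} $K(u)$ is the least integer $K\geq0$ such that $u(k)=0$ for all $k\geq K$. We compare
\[
N_0(\xi)=\min\{K(u):u\text{ is feasible}\},\qquad
K^*(\xi)=\sup\{K(u):u\text{ is optimal}\}.
\]
These are called the {\em minimum time} and the {\em true zero-input time}. Their difference $K^*-N_0$ is the {\em delay}.

\begin{rem}
We consider only {\em feasible initial states}, those with $N_0<\infty$. By Lemma~3 of \cite{OIN26}, which replaces any feasible input by one of finite duration, this is the standing assumption of that paper. The minimum time depends on $\alpha$ only through which modes count as anti-stable.
\fin
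\end{rem}

\begin{rem}
\label{rem:receding}
Any $N\geq K^*$ is a sufficient horizon: adding the constraint $K(u)\leq N$ does not change the optimal inputs. It is also sufficient for the receding-horizon scheme of \cite{OIN26}, in which the time index is carried along. Indeed, suppose that the values applied so far begin an optimal input. The rest of that input fits into the current horizon, so the new solution is again an optimal continuation.
\fin
\end{rem}

\section{Switching Functions}
\label{sec:switch}
For a real vector $p$, define the {\em switching function}
\[
\sigma_i(k)=-p^\rmT A_\rma^{-k-1}b_i\quad(i=1,\ldots,m;\ k=0,1,\ldots).
\]
Every feasible input satisfies
\begin{equation}
\sum_{i,k}\sigma_i(k)u_i(k)=p^\rmT\xi_\rma .
\label{eq:pair}
\end{equation}
An admissible input {\em conforms} to $\sigma$ if, for all $i$ and $k$,
\[
\sigma_i(k)u_i(k)\geq0,\qquad u_i(k)=0\ \text{ if }|\sigma_i(k)|<1,\qquad |u_i(k)|=\alpha^k\ \text{ if }|\sigma_i(k)|>1 .
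\]
The first lemma is the standard optimality condition, written for the infinite horizon.

\begin{lem}
\label{lem:opt}
For a feasible initial state, an optimal input exists, and all optimal inputs conform to one switching function. Conversely, if a feasible input conforms to a switching function $\sigma$, then it is optimal and every optimal input conforms to $\sigma$.
\end{lem}

\pf See Appendix~\ref{pf:opt}.\qed

Lower bounds on the duration will be obtained by choosing the switching function first and the initial state afterwards.

\begin{lem}
\label{lem:realize}
Let $\sigma$ be a switching function with $|\sigma_{i_1}(k_1)|=1$, and let $0<\eta\leq1$. Set $u_i(k)=\alpha^k\sgn\sigma_i(k)$ if $|\sigma_i(k)|>1$, and also if $|\sigma_i(k)|=1$ and $k<k_1$. Set $u_{i_1}(k_1)=\eta\sigma_{i_1}(k_1)$, and let all other values be zero. If $\xi_\rma=\Psi(u)$, then every optimal input has duration at least $k_1+1$.
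\end{lem}

\pf
The input $u$ conforms to $\sigma$, and hence so does every optimal input $u'$. If $K(u')\leq k_1$, then $\sigma_i(k)u'_i(k)\leq\sigma_i(k)u_i(k)$ for all $(i,k)$, with strict inequality at $(i_1,k_1)$. This contradicts \eqref{eq:pair}.
\qed

Let $\beta>1$. A sequence $f$ is of {\em type $(n,\beta)$} if
\begin{equation}
\sum_{k=0}^\infty f(k)z^k=\frac{Q(z)}{\prod_{j=1}^n(1-\mu_jz)},\qquad \deg Q<n,\quad|\mu_j|\leq1/\beta ,
\label{eq:type}
\end{equation}
where $Q$ is a polynomial. For fixed $\mu_j$, these sequences are the solutions of a linear recurrence. They form an $n$-dimensional space invariant under the shift $f\mapsto f(\cdot+1)$. If all eigenvalues of $A_\rma$ have modulus at least $\beta$, then each $\sigma_i$ is of type $(n_\rma,\beta)$. We write
\[
\gamma=\frac{\beta+1}{\beta-1}.
\]
The next two lemmas show from both sides that the time scale of such sequences is $n\gamma$.

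\begin{lem}
\label{lem:threshold}
Let $f$ be of type $(n,\beta)$ and suppose that $\sum_{k:\,|f(k)|>1}|f(k)|\leq M$. Let $0<c<1$ and $\ell\geq\frac12\log\bigl(2\sqrt n\,(1+M/\gamma)\bigr)$. Then
\[
|f(k)|<1\quad\text{for all}\quad k\geq\gamma\Bigl(1+\frac{n\artanh c+\ell}{c}\Bigr).
\]
\end{lem}

\pf See Appendix~\ref{pf:threshold}.\qed

\begin{lem}
\label{lem:late}
Suppose that $\Delta:=\gamma\bigl(n-4-\sqrt{8n\log4n}\bigr)$ is positive. There is a real polynomial $Q$ with $\deg Q<n$ and $Q(0)=0$ such that the Taylor coefficients $f(k)$ of $Q(z)/(1-z/\beta)^n$ satisfy
\begin{equation}
\max_{0\leq k\leq\Delta}|f(k)|<\max_{k\geq0}|f(k)|.
\label{eq:late}
\end{equation}
\end{lem}

\pf See Appendix~\ref{pf:late}.\qed

\section{Delay behind the Minimum Time}
\label{sec:delay}
When the input saturates, the switching function can be arbitrarily large, and its size depends on the initial state. Comparison with a time-optimal input shows that it is nevertheless under control from time $N_0$ on.

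\begin{thm}
\label{thm:upper}
Suppose that all eigenvalues of $A_\rma$ have modulus at least $\beta>1$. For a feasible initial state, put
\[
S=\sum_{j=1}^{N_0}\alpha^{-j},\qquad \ell=\tfrac12\log\bigl(2\sqrt{n_\rma}\,(1+mS/\gamma)\bigr).
\]
Then, for every $0<c<1$,
\begin{equation}
K^*-N_0\leq\Bigl\lceil\gamma\Bigl(1+\frac{n_\rma\artanh c+\ell}{c}\Bigr)\Bigr\rceil .
\label{eq:upper}
\end{equation}
In particular,
\begin{equation}
K^*-N_0\leq\Bigl\lceil\gamma\bigl(n_\rma+\tfrac43n_\rma^{1/3}\ell^{2/3}+\ell+1\bigr)\Bigr\rceil .
\label{eq:upper2}
\end{equation}
If $\beta\leq\alpha$, both bounds hold with $\ell=\frac12\log\bigl((m+2)\sqrt{n_\rma}\bigr)$, which is independent of the initial state.
\end{thm}

\pf
Take the switching function of Lemma~\ref{lem:opt}, an optimal input $u$, and a feasible input $v$ of duration $N_0$. Applying \eqref{eq:pair} to both inputs gives
\[
\sum_i\sum_{k\geq N_0}\sigma_i(k)u_i(k)=\sum_i\sum_{k<N_0}\sigma_i(k)\bigl(v_i(k)-u_i(k)\bigr).
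\]
Consider a term on the right. If $|\sigma_i(k)|>1$, it is nonpositive, because $u_i(k)$ is saturated with the sign of $\sigma_i(k)$. Otherwise it is at most $\sigma_i(k)v_i(k)\leq\alpha^k$. Hence the right side is at most $m\alpha^{N_0}S$. On the left all terms are nonnegative, and a term with $|\sigma_i(k)|>1$ is at least $\alpha^{N_0}|\sigma_i(k)|$. Therefore
\[
\sum_{k\geq N_0:\ |\sigma_i(k)|>1}|\sigma_i(k)|\leq mS\quad(i=1,\ldots,m).
\]
Apply Lemma~\ref{lem:threshold} to $f(k)=\sigma_i(N_0+k)$ with $M=mS$. Since $u$ conforms to $\sigma$, we obtain \eqref{eq:upper}.

Next take $c=(1+x^2)^{-1/2}$ with $x=(n_\rma/\ell)^{1/3}$. The power series of $\artanh$ gives
\[
\frac{\artanh c}{c}\leq1+\frac{c^2}{3(1-c^2)}=1+\frac1{3x^2},
\]
and we have $1/c\leq1+x$. This proves \eqref{eq:upper2}. Finally, if $\beta\leq\alpha$, then $S\leq1/(\beta-1)\leq\gamma/2$, so that $2(1+mS/\gamma)\leq m+2$.
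\qed

The leading term cannot be improved. A switching function with a late peak does not prove this by itself, because the minimum time has to be early as well. The proof below uses a near resonance to place $n$ unused input times well before the peak.

\begin{thm}
\label{thm:lower}
Let $n\geq1$, $\alpha\geq1$, and $\beta>1$. There are a controllable single-input plant of order $n$, for which the eigenvalues of $A$ are simple and have modulus $\beta$, and a feasible initial state such that every optimal input satisfies
\[
K(u)-N_0\geq\gamma\bigl(n-4-\sqrt{8n\log4n}\bigr).
\]
\end{thm}

\pf
Denote the right side by $\Delta$. We may assume $\Delta>0$. Take $Q$ from Lemma~\ref{lem:late}, and let $f_\theta$ be the real sequence defined by \eqref{eq:type} with
\[
\mu_j=\beta^{-1}e^{\im(2j-n-1)\theta}\quad(j=1,\ldots,n).
\]
As $\theta\to0$, its generating function converges uniformly on the unit circle. Hence $f_\theta\to f_0$ uniformly on $k\geq0$, and $f_\theta$ satisfies \eqref{eq:late} for all small $\theta$. Extend $f_\theta$ to negative $k$ by its recurrence. Each value $f_\theta(k)$ is continuous in $\theta$.

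Take a large integer $L>2n$. At $\theta=2\pi/L$, the numbers $\beta\mu_j$ are distinct $L$th roots of unity, so $\beta^kf_\theta(k)$ has period $L$. Since $f_\theta(0)=Q(0)=0$, we have $f_\theta(-jL)=0$ for all $j$. Now change $\theta$ slightly. Then $\mu_1^L,\ldots,\mu_n^L$ become distinct, while \eqref{eq:late} and
\[
|f_\theta(-jL)|<a:=\max_{k\geq0}|f_\theta(k)|\quad(j=0,\ldots,n-1)
\]
remain true.

Let $(A,b)$ be a real controllable pair with eigenvalues $1/\mu_j$, and take $(A_\rmo,B_\rmo)=(A/\alpha,b/\alpha)$. By controllability, every real solution of the recurrence is a switching function. We use
\[
\sigma(k)=f_\theta(k-k_0)/a,\qquad k_0=(n-1)L .
\]
Let $k_1$ be the first $k\geq k_0$ with $|\sigma(k)|=1$. Then $k_1>k_0+\Delta$. Choose the input and the initial state as in Lemma~\ref{lem:realize}, so that every optimal input has duration at least $k_1+1$.

The chosen input vanishes at the times $0,L,\ldots,(n-1)L$. After $k_0$ it consists of one pulse of size $\eta$. The vectors $A^{-jL-1}b$ $(j=0,\ldots,n-1)$ form a basis, by the Vandermonde determinant of the distinct numbers $\mu_j^L$. We can therefore replace the pulse by values of size $O(\eta)$ at these $n$ times without changing $\Psi$. For small $\eta$ the new input is admissible. Thus $N_0\leq k_0+1$, and the claim follows.
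\qed

\begin{cor}
Let $\alpha>1$, $n\geq2$, and $1\leq m\leq n$. Consider all stabilizable plants with $n$ states and $m$ inputs such that $A_\rmo$ has no eigenvalue with modulus in $[1/\alpha,1)$, and all their feasible initial states. Then
\[
\sup\,(K^*-N_0)=\frac{\alpha+1}{\alpha-1}\Bigl(n+O\bigl(\sqrt{n\log n}\bigr)\Bigr),
\]
where the implied constant is absolute.
\end{cor}

\pf
Use Theorems~\ref{thm:upper} and \ref{thm:lower} with $\beta=\alpha$, adding $m-1$ zero columns to $B_\rmo$ in the latter.
\qed

\begin{rem}
The term $\log m$ in Theorem~\ref{thm:upper} is also needed. Let $\alpha>1$, $A_\rmo=1$, $B_\rmo=(1\ \ \alpha^{-2j}\ \cdots\ \alpha^{-2j})$, and $\xi=2j$, where $j$ is the largest integer with $\alpha^{2j}\leq m-1$. Using all inputs gives $N_0\leq j$. Lemma~\ref{lem:opt} with $p=\alpha^{2j-1/2}$ shows that the optimal input uses only the first actuator, for $2j$ steps. The delay is thus at least $\lfloor\log(m-1)/(2\log\alpha)\rfloor$.
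\fin
\end{rem}

\section{Removal of the Weight for a Fixed Plant}
\label{sec:jordan}
We now fix the plant and let $\eps=\log\alpha$ decrease to zero. For small $\eps$ we have $(A_\rma,B_\rma)=(\alpha\hat A,\alpha\hat B)$, where $(\hat A,\hat B)$ is the part of $(A_\rmo,B_\rmo)$ with eigenvalues of modulus at least one. Then $N_0$ does not depend on $\eps$. With $\hat b_i$ the columns of $\hat B$,
\[
\sigma_i(k)=e^{-\eps k}g_i(k),\qquad g_i(k)=-p^\rmT\hat A^{-k-1}\hat b_i .
\]
Suppose that $N_0\leq\bar N$ and $\alpha^{\bar N}\leq2$. The optimal cost is then at most $L:=2m\bar N$, and each saturated value costs at least one. Hence the switching function of Lemma~\ref{lem:opt} satisfies
\begin{equation}
|g_i(k)|\leq e^{\eps k}\quad\text{for all but at most $L$ values of $k\geq0$}.
\label{eq:few}
\end{equation}

Let $\kappa_r$ be the supremum of the points at which $e^{-t}|q(t)|$ attains its maximum over $t\geq0$, as $q$ ranges over the nonzero real polynomials of degree less than $r$. It is finite, because after normalizing the maximum to one these functions tend to zero uniformly as $t\to\infty$. Clearly $\kappa_1=0$. For $q(t)=t-a$ with $a>0$, the point $a+1$ is a maximizer exactly when $e^{-a-1}\geq a$. Thus $\kappa_2=1.278\ldots$ is the root of $(t-1)e^t=1$.

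\begin{thm}
\label{thm:jordan}
Suppose that $A_\rmo$ has an eigenvalue on the unit circle, and let $r$ be the largest size of a Jordan block of such an eigenvalue. Let $X$ be any neighborhood of the origin on which $N_0$ is bounded. Then
\[
\lim_{\alpha\downarrow1}\ (\log\alpha)\sup_{\xi\in X}K^*(\xi)=\kappa_r .
\]
\end{thm}

\pf
Let $\lambda_1,\ldots,\lambda_d$ be the distinct eigenvalues on the circle. Put $z(k)=(\lambda_1^{-k},\ldots,\lambda_d^{-k})$, and let $G$ be the closure of $\{z(k):k\geq0\}$. This is a compact group on which multiplication by $z(1)$ is minimal. Consequently the visits of $z(k)$ to any nonempty open subset of $G$ have bounded gaps.

We first prove the upper bound. By Theorem~\ref{thm:upper} with $\beta=\alpha$, the quantity $\eps\sup_XK^*$ is bounded. Consider a sequence $\eps\to0$, with initial states in $X$ and optimal inputs, such that $u_i(k_\eps)\neq0$ and $\eps k_\eps\to t^*\in(0,\infty)$. We have to show $t^*\leq\kappa_r$.

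Write $g=g_i$. By \eqref{eq:few}, $g$ is bounded at $n_\rma$ consecutive times among the first $(L+1)n_\rma$. It solves a fixed invertible recurrence of order $n_\rma$, so it stays in a bounded subset of the solution space. Hence
\[
g(k)=\sum_{j=1}^dP_j(\eps k)\lambda_j^{-k}+g_0(k),
\]
where the polynomials $P_j$ have degree less than $r$, and $g_0(k)\to0$ as $k\to\infty$, uniformly in $\eps$. Let $H$ be the maximum of one and the moduli of all coefficients of the $P_j$. Along a subsequence, $P_j/H\to\bar P_j$, $1/H\to h$, and $z(k_\eps)\to z^*$.

Fix $t>0$ and $z\in G$. For any neighborhood of $z$, there is a time $k$ at bounded distance from $t/\eps$ at which $z(k)$ lies in that neighborhood and the inequality in \eqref{eq:few} holds. Divide by $H$, let $\eps\to0$, and then shrink the neighborhood. This shows that $\sum_j\bar P_j(t)z_j$ is real and that
\[
\Bigl|\sum_j\bar P_j(t)z_j\Bigr|\leq he^t .
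\]
If $h=0$, the choices $z=z(0),\ldots,z(d-1)$ force all $\bar P_j$ to vanish. This is impossible, since in that case some $\bar P_j$ has a coefficient of modulus one. So $h>0$, and the real polynomial $q=h^{-1}\sum_jz_j^*\bar P_j$ satisfies $e^{-t}|q(t)|\leq1$ on $t\geq0$. Conformity gives $|g(k_\eps)|\geq e^{\eps k_\eps}$, and hence $e^{-t^*}|q(t^*)|\geq1$. Therefore $t^*\leq\kappa_r$.

For the lower bound, let $r\geq2$ and $0<t'<\kappa_r$. Choose $q$ such that $e^{-t}|q(t)|$ has a maximizer $t^*>t'$, with $q(t^*)>0$. There are at most $r$ maximizers, since each is zero or a root of $q'-q$. Add to $q$ a small positive multiple of a polynomial of degree less than $r$ that equals one at $t^*$ and zero at the other maximizers. The new polynomial, again called $q$, satisfies
\begin{equation}
\max_{0\leq t\leq t'}e^{-t}|q(t)|<\max_{t\geq0}e^{-t}|q(t)|.
\label{eq:qlate}
\end{equation}

Let $\lambda$ be an eigenvalue on the circle with a block of size $r$. Choose vectors $p_0\neq0,p_1,\ldots,p_{r-1}$, real if $\lambda$ is real, such that $p_l^\rmT(\lambda\hat A^{-1}-I)=p_{l-1}^\rmT$, where $p_{-1}=0$. Then $p_l^\rmT\hat A^{-k}=\lambda^{-k}\sum_{j=0}^l\binom kjp_{l-j}^\rmT$. For $p=\re\sum_lq^{(l)}(0)\eps^lp_l$ we obtain, uniformly in $k\geq0$,
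\[
\sigma_i(k)=e^{-\eps k}q(\eps k)\re(a_i\lambda^{-k})+O(\eps),\qquad a_i=-p_0^\rmT\hat A^{-1}\hat b_i .
\]
Controllability gives $a:=\sup_{i,k}|\re(a_i\lambda^{-k})|>0$. By the bounded gaps, $\max_{i,k}|\sigma_i(k)|$ tends to $a\max_te^{-t}|q(t)|$. In view of \eqref{eq:qlate}, the first time $k_1$ at which the maximum is attained exceeds $t'/\eps$ for all small $\eps$.

Rescale $p$ so that the maximum is one, and apply Lemma~\ref{lem:realize}. Its input is a single pulse of size $\eta$. The corresponding initial state, with zero stable part, lies in $X$ for small $\eta$. Thus $\eps\sup_XK^*>t'$.
\qed

\section{Duration and Fuel for Typical Oscillators}
\label{sec:osc}
When $r=1$, Theorem~\ref{thm:jordan} says only that the duration is $o(1/\eps)$. We now find its typical order for a plant made of $d$ undamped oscillators and, possibly, a fixed stable part. In complex modal coordinates the oscillators are
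\[
z_j(k+1)=\lambda_j\Bigl(z_j(k)-\sum_{i=1}^mb_{ji}u_{\rmo,i}(k)\Bigr),\quad z_j(0)=\zeta_j,\quad\lambda_j=e^{\im\theta_j}\quad(j=1,\ldots,d).
\]
For small $\eps$ the terminal constraint is
\begin{equation}
\sum_{i,k}b_{ji}\lambda_j^{-k}u_{\rmo,i}(k)=\zeta_j\quad(j=1,\ldots,d).
\label{eq:modal}
\end{equation}
We fix the numbers $b_{ji}$ and $\zeta_j$ under the generic assumption
\begin{equation}
b_{ji}\overline{\zeta_j}\notin\mathbb R\quad\text{for all }i,j,
\label{eq:generic}
\end{equation}
and draw $\theta$ uniformly from $[0,2\pi)^d$. The fuel actually consumed is $J(u)=\|u_\rmo\|_1$.

If the $i$th actuator spends fuel $w_i$, it changes the amplitude of the $j$th mode by at most $|b_{ji}|w_i$. Hence $J(u)\geq W$, where
\[
W=\min\Bigl\{\sum_iw_i\ :\ w_i\geq0,\ \ \sum_i|b_{ji}|w_i\geq|\zeta_j|\ \ (j=1,\ldots,d)\Bigr\}.
\]
Call the mode $j$ {\em dominant} if its constraint is active at every solution of this linear program. Let $D$ be the set of dominant modes and let $s=|D|$.

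To use nearly the least fuel, the controller has to wait until the phases of all dominant modes are favorable. Accuracy $\delta$ takes about $\delta^{-s}$ steps and wastes about $\delta^2$ of fuel. The next theorem confirms the resulting balance $\eps\delta^{-s}\approx\delta^2$.

\begin{thm}
\label{thm:osc}
Assume \eqref{eq:generic}. Then $s\geq1$, and the following hold.
\begin{enumerate}[(a)]
\item
For every $\eta>0$ there is $C$ such that, for each sufficiently small $\eps$, with probability at least $1-\eta$ all optimal inputs satisfy
\[
C^{-1}\leq\eps^{s/(s+2)}K(u)\leq C,\qquad C^{-1}\leq\eps^{-2/(s+2)}\bigl(J(u)-W\bigr)\leq C .
\]
\item
For almost every $\theta$, these inequalities hold for all sufficiently small $\eps$, with $C$ replaced by a fixed power of $\log(1/\eps)$.
\end{enumerate}
\end{thm}

The proof needs a quantitative form of Kronecker's theorem.

\begin{lem}
\label{lem:hit}
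Fix $\delta_0\in(0,1]$. For $\delta\in(0,1]$ and $H>d+1$, put $\delta_j=\delta$ for $j\in D$ and $\delta_j=\delta_0$ for $j\notin D$. Outside an event of probability $O(1/H)$, uniformly in $\delta$, the following is true. For every $\psi\in\mathbb R^d$, every open interval of length $H\delta^{-s}$ contains an integer $k$ such that, for all $j$, $k\theta_j$ is within $\delta_j$ of $\psi_j$ modulo $2\pi$.
\end{lem}

\pf See Appendix~\ref{pf:hit}.\qed

\noindent{\em Proof of Theorem~\ref{thm:osc}.}
A solvable linear program has a strictly complementary pair of optimal solutions \cite{GoT56}. Here this gives an optimal $w$ whose constraints are strict for $j\notin D$, and a vector $y\geq0$ with support $D$ such that
\[
\sum_jy_j|b_{ji}|\leq1\quad(i=1,\ldots,m),\qquad\sum_jy_j|\zeta_j|=W .
\]
Since $W>0$, we have $s\geq1$. Fix $\delta_0\in(0,1]$ and $c_0>0$ such that $\cos\delta_0\sum_i|b_{ji}|w_i\geq|\zeta_j|+c_0$ for $j\notin D$.

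For almost every $\theta$, the $2d$ eigenvalues are distinct and the oscillators are controllable. Since $|\lambda_j|=1$, every window of $2d$ steps can then produce the same small ball of right sides in \eqref{eq:modal}. Dividing $\zeta$ into small pieces shows that $N_0<\infty$. It therefore suffices to work on the event $N_0\leq\bar N$ for a fixed $\bar N$, where \eqref{eq:few} holds. The constants below may depend on $\bar N$, but not on $\theta$.

Let $\delta=2^{-\nu}$, where the integer $\nu$ is determined by $\delta^{s+2}\leq\eps<(2\delta)^{s+2}$. Let $H$ be sufficiently large and $H\delta$ sufficiently small.

We begin with the upper bounds. Exclude the event of Lemma~\ref{lem:hit}. The switching function of Lemma~\ref{lem:opt} has $g_i(k)=\re\sum_jp_jb_{ji}\lambda_j^{-k}$ for some complex numbers $p_j$. For each $i$, apply Lemma~\ref{lem:hit} with $\psi_j=\arg(p_jb_{ji})$ to $L+1$ consecutive intervals starting at zero. The inequality in \eqref{eq:few} holds at one of the resulting times. Dividing it by $\cos\delta$, we find
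\begin{equation}
\sum_{j\in D}|p_j||b_{ji}|+\cos\delta_0\sum_{j\notin D}|p_j||b_{ji}|\leq\frac{\exp\bigl((L+1)\eps H\delta^{-s}\bigr)}{\cos\delta}=:1+\tau,
\label{eq:tau}
\end{equation}
where $\tau=O(H\delta^2)$. Multiplying by $w_i$ and summing over $i$ gives
\[
\sum_j|p_j||\zeta_j|+c_0\sum_{j\notin D}|p_j|\leq(1+\tau)W .
\]
For an optimal $u$, conformity and \eqref{eq:modal} give
\[
W\leq J(u)\leq\|u\|_1\leq\sum_{i,k}\sigma_i(k)u_i(k)=\re\sum_jp_j\zeta_j\leq\sum_j|p_j||\zeta_j| .
\]
It follows that $J(u)-W\leq\tau W$ and $\sum_{j\notin D}|p_j|=O(\tau)$. Returning to \eqref{eq:tau}, we see that $|g_i(k)|\leq1+O(\tau)$ for every $k$. A nonzero $u_i(k)$ requires $1+\eps k\leq e^{\eps k}\leq|g_i(k)|$. Hence
\begin{equation}
K(u)=O(H\delta^{-s}),\qquad J(u)-W=O(H\delta^2).
\label{eq:oscupper}
\end{equation}

For the lower bounds, put $\phi_{ji}=\arg(b_{ji}\overline{\zeta_j})$ and, for $K>0$,
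\[
\omega(K)=\min_i\ \min_{0\leq k<K}\ \max_{j\in D}|\sin(\phi_{ji}-k\theta_j)| .
\]
Multiply \eqref{eq:modal} by $y_j\overline{\zeta_j}/|\zeta_j|$, sum over $j$, and take the real part:
\[
W=\sum_{i,k}u_{\rmo,i}(k)\sum_{j\in D}y_j|b_{ji}|\cos(\phi_{ji}-k\theta_j).
\]
Let $c_1=\frac12\min_{i,\,j\in D}y_j|b_{ji}|>0$. Since $|\cos x|\leq1-\frac12\sin^2x$, we get $W\leq J(u)\bigl(1-c_1\omega(K(u))^2\bigr)$. Thus every feasible input of finite duration satisfies
\begin{equation}
J(u)-W\geq c_1W\omega(K(u))^2 .
\label{eq:waste}
\end{equation}
By \eqref{eq:generic}, $\omega(1)$ is a positive constant. For $k\geq1$, the vector $k\theta$ is uniform modulo $2\pi$. A union bound yields
\begin{equation}
\Pr\bigl(\omega(K)<x\bigr)\leq mKx^s\quad(0<x\leq\omega(1)).
\label{eq:union}
\end{equation}
Outside a further event of probability at most $2m/H$, we therefore have
\[
\omega(H^{-s-1}\delta^{-s})\geq H\delta,\qquad\omega(H^2\delta^{-s})\geq H^{-3}\delta .
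\]
If an optimal $u$ had $K(u)\leq H^{-s-1}\delta^{-s}$, then \eqref{eq:waste} would give $J(u)-W\geq c_1WH^2\delta^2$. For large $H$ this contradicts \eqref{eq:oscupper}. For large $H$, \eqref{eq:oscupper} also gives $K(u)\leq H^2\delta^{-s}$. Consequently
\begin{equation}
K(u)>H^{-s-1}\delta^{-s},\qquad J(u)-W\geq c_1WH^{-6}\delta^2 .
\label{eq:osclower}
\end{equation}

Part (a) follows from \eqref{eq:oscupper} and \eqref{eq:osclower} by fixing first $\bar N$ and then $H$ large. The excluded events depend on $\eps$ only through $\nu$. With $H=\nu^2$ their probabilities are summable, and the Borel--Cantelli lemma gives (b).
\qed

\begin{rem}
For almost every $\zeta$, the dual solution $y$ is unique. It is then a vertex of a polytope defined by $y\geq0$ and $m$ further inequalities, so $s\leq\min(m,d)$. In particular $s=1$ for a single input, however many oscillators there are. Every value of $s$ occurs on an open set of data: take $m=d=s$, the matrix $(|b_{ji}|)$ near the identity, and all $|\zeta_j|$ near one.
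\fin
\end{rem}

\begin{rem}
For almost every $\theta$, part (b) shows that $W$ is the infimum of the fuel and that an optimal input of duration $K$ wastes $K^{-2/s+o(1)}$. No other way of choosing inputs has a better exponent. Indeed, \eqref{eq:union} and the Borel--Cantelli lemma along $K=2^\nu$ give $\omega(K)\geq K^{-1/s-o(1)}$, and \eqref{eq:waste} applies to every feasible input of finite duration.
\fin
\end{rem}

\section{Examples}
\label{sec:examples}
Both examples have $\alpha=\beta=1.05$, so that $\gamma=41$. We use \eqref{eq:upper} with $c=0.6$, for which $\artanh c=\log2$.

\begin{exmpl}
Let $A_\rmo=B_\rmo=1$ and $\xi=500$. The optimal input is $u_\rmo(k)=-1$ for $k<500$, and $K^*=N_0=500$. Its cost is $(1.05^{500}-1)/0.05$. The zero-input time of \cite{OIN26} is larger than this cost and hence exceeds $7\times10^{11}$. Theorem~\ref{thm:upper}, with $\ell=\frac12\log3$, gives $K^*\leq626$.
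\fin
\end{exmpl}

\begin{exmpl}
The spacecraft model in \cite{OIN26} has $n_\rma=4$, $m=2$, and all eigenvalues on the unit circle. For one initial state with $N_0\leq40$, that paper reports a zero-input time of $400$, an adaptively found horizon of $172$, and a computed input that vanishes after $k=32$.

With $\ell=\frac12\log8$, Theorem~\ref{thm:upper} gives $K^*\leq N_0+302$ for every initial state. For the reported state this is at most $342$. It is larger than the adaptive horizon, but it holds for every controllable plant of this size with eigenvalues on the circle. The model has $r=2$, so the time scale in Theorem~\ref{thm:jordan} is $\kappa_2/\log\alpha=26.2$. This is close to the observed duration, although the theorem makes no assertion at a fixed $\alpha$.
\fin
\end{exmpl}

\section{Conclusion}
\label{sec:concl}
The duration of infinite-horizon sparse optimal control has been examined in three settings. Over plants of order $n$ with at most $n$ inputs and no eigenvalue with modulus in $[1/\alpha,1)$, the worst delay is asymptotic to $n(\alpha+1)/(\alpha-1)$ for large $n$. For a fixed plant and $\alpha\downarrow1$, the worst duration near the origin is governed by the largest Jordan block on the unit circle. For typical oscillators, the duration and the wasted fuel follow power laws set by the number of dominant modes. By Remark~\ref{rem:receding}, the upper bounds are also sufficient horizons for receding-horizon control.

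The exact worst delay for a given $n$ is not determined here, since the lower-order terms in Theorems~\ref{thm:upper} and \ref{thm:lower} differ. It also remains to extend Theorem~\ref{thm:osc} to oscillators combined with Jordan blocks or exponentially unstable modes.

\appendix
\section{Proof of Lemma~\ref{lem:opt}}
\label{pf:opt}
A minimizing sequence has a pointwise convergent subsequence. The equality constraint passes to the limit, because the $1$-norms are bounded and $A_\rma^{-k}\to0$. By Fatou's lemma the limit is optimal.

Let $V(x)$ be the infimum of $\|u\|_1$ over admissible $u$ with $\Psi(u)=x$. This function is convex. It is finite near $\xi_\rma$, since an input of duration $N_0$ can be corrected during the next $n_\rma$ steps. Hence it has a subgradient $p$ at $\xi_\rma$. For every admissible $u$,
\[
\sum_{i,k}\bigl(|u_i(k)|-\sigma_i(k)u_i(k)\bigr)=\|u\|_1-p^\rmT\Psi(u)\geq V(\xi_\rma)-p^\rmT\xi_\rma ,
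\]
with equality for optimal inputs. The left side can be minimized term by term, because $\sigma_i(k)\to0$. Its minimizers are exactly the conforming inputs. This proves the first assertion.

For any $p$, the left side equals $\|u\|_1-p^\rmT\xi_\rma$ on feasible inputs. If one feasible input minimizes it, that input is optimal, and all optimal inputs minimize it too. This proves the converse.

\section{Proof of Lemma~\ref{lem:threshold}}
\label{pf:threshold}
For $0<c<1$, put
\[
R=\frac{\gamma+c}{\gamma-c}\in(1,\beta),\qquad\Lambda=\frac{R-1/\beta}{1-R/\beta}=\frac{1+c}{1-c},\qquad f_R(k)=R^kf(k).
\]
We first show that every $f$ of type $(n,\beta)$ satisfies
\begin{align}
\|f_R\|_2&\leq R^{-1}\Lambda^n\|f\|_2,\label{eq:b1}\\
|f(k)|&\leq\sqrt{n/(k+1)}\,\|f\|_2,\label{eq:b2}\\
\|f\|_1&\leq2\sqrt{n\gamma}\,\|f\|_2.\label{eq:b3}
\end{align}

Let $F$ be the function \eqref{eq:type}, and let $G(z)=Q(z)/\prod_j(z-\overline{\mu_j})$. Then $|G|=|F|$ on the unit circle. The function $G$ is analytic for $|z|\geq1$ and vanishes at infinity. By Parseval's identity, its root mean square on $|z|=R$ is at most $R^{-1}\|f\|_2$. On that circle,
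\[
\Bigl|\frac{z-\overline{\mu_j}}{1-\mu_jz}\Bigr|^2=1+\frac{(R^2-1)(1-|\mu_j|^2)}{|1-\mu_jz|^2}\leq\Bigl(\frac{R-|\mu_j|}{1-R|\mu_j|}\Bigr)^2\leq\Lambda^2 .
\]
Thus $|F|\leq\Lambda^n|G|$ there, and \eqref{eq:b1} follows.

Let $e_1,\ldots,e_n$ be an orthonormal basis of the space of sequences with the given $\mu_j$, and put $\Pi(j)=\sum_l|e_l(j)|^2$. Then $\sum_j\Pi(j)=n$. For $0\leq j\leq k$, the shifted sequence $f(\cdot+k-j)$ belongs to this space and has norm at most $\|f\|_2$. Evaluating it at $j$ gives $|f(k)|^2\leq\Pi(j)\|f\|_2^2$. Summation over $j=0,\ldots,k$ proves \eqref{eq:b2}.

The Cauchy--Schwarz inequality and \eqref{eq:b1} give
\[
\|f\|_1^2\leq\frac{\Lambda^{2n}}{R^2-1}\|f\|_2^2\leq\frac{\gamma\Lambda^{2n}}{4c}\|f\|_2^2 .
\]
For $c=1/(4n)$, convexity of $\artanh$ gives $\Lambda^{2n}\leq\exp(4\artanh\frac14)=25/9$. This proves \eqref{eq:b3}.

Now let $f$ and $c$ be as in the lemma. Put $a(k)=|f(k)|$ if $|f(k)|>1$, and $a(k)=0$ otherwise. Then $\|a\|_1\leq M$ and $|f|\leq1+a$. With $j_0=\lceil\gamma\rceil$,
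\[
\frac1{j_0}\sum_{j=0}^{j_0-1}\sum_{k=0}^\infty\frac{a(j+k)}{\sqrt{k+1}}\leq\frac M{j_0}\sum_{k=1}^{j_0}\frac1{\sqrt k}\leq\frac{2M}{\sqrt\gamma}.
\]
Choose $j<\gamma$ for which the inner sum on the left is at most $2M/\sqrt\gamma$, and put $h(k)=f(j+k)$. By \eqref{eq:b2} and \eqref{eq:b3},
\[
\|h\|_2^2\leq\|h\|_1+\sum_ka(j+k)|h(k)|\leq2\sqrt{n\gamma}\,(1+M/\gamma)\|h\|_2 .
\]
Hence $\|h\|_2\leq\sqrt\gamma\,e^{2\ell}$.

For $k$ in the range stated in the lemma, $k'=k-j$ satisfies $k'>\gamma(n\artanh c+\ell)/c>n\gamma$. Apply \eqref{eq:b2} to $h_R$, which is of type $(n,\beta/R)$, and then use \eqref{eq:b1}:
\[
R^{k'}|h(k')|\leq\gamma^{-1/2}\Lambda^n\|h\|_2\leq e^{2n\artanh c+2\ell}<e^{2ck'/\gamma}\leq R^{k'} .
\]
Therefore $|f(k)|=|h(k')|<1$.

\section{Proof of Lemma~\ref{lem:late}}
\label{pf:late}
Put $\rho=1/\beta$, $n_1=n-2$, and $n_2=\lceil\sqrt{2n\log4n}\,\rceil$. Then $\gamma(n_1-2n_2)\geq\Delta>0$. Define
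\[
F(z)=z\Bigl(\frac{1-\rho}{1-\rho z}\Bigr)^2\Phi(w),\qquad\Phi(w)=\frac{(1-w)^{n_1-n_2}}{(1+w)^{n_1}},\qquad w=\gamma\,\frac{1-z}{1+z}.
\]
We have $1+w=(1+\gamma)(1-\rho z)/(1+z)$ and $1-w=(1+\gamma)(z-\rho)/(1+z)$. Hence $F=Q/(1-\rho z)^n$ for a real polynomial $Q$ of degree $n-1$ with $Q(0)=0$.

The Taylor coefficients $f(k)$ sum to $F(1)=1$. By \eqref{eq:b3}, $\|f\|_1^2\leq4n\gamma\|f\|_1\|f\|_\infty$. Therefore
\begin{equation}
\|f\|_\infty\geq\frac1{4n\gamma}.
\label{eq:peak}
\end{equation}

Choose $c\in(0,1)$ so that $\vartheta=(1-c)/(1+c)$ satisfies $\vartheta^2=1-n_2/n_1$. On the line $w=c+\im t$,
\[
|\Phi(w)|^2=\frac{((1-c)^2+t^2)^{n_1-n_2}}{((1+c)^2+t^2)^{n_1}},
\]
and the choice of $c$ makes this nonincreasing in $t^2$. Since $\Phi$ vanishes at infinity, the maximum principle gives $|\Phi(w)|\leq\Phi(c)\leq\vartheta^{n_1-n_2}$ for $\re w\geq c$.

Let $R=(\gamma+c)/(\gamma-c)$. On the circle $|z|=1/R$ we have $\re w\geq c$, and the mean of $(1-\rho)^2/|1-\rho z|^2$ is at most $1/\gamma$. Convexity of $\artanh$ gives $R\leq\vartheta^{-1/\gamma}$. For $k\leq\gamma(n_1-2n_2)$, Cauchy's formula now yields
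\[
|f(k)|\leq\frac{R^k\vartheta^{n_1-n_2}}{\gamma}\leq\frac{\vartheta^{n_2}}{\gamma}\leq\frac1\gamma\exp\Bigl(-\frac{n_2^2}{2n_1}\Bigr)<\frac1{4n\gamma}.
\]
Comparison with \eqref{eq:peak} proves \eqref{eq:late}.

\section{Proof of Lemma~\ref{lem:hit}}
\label{pf:hit}
We use the transference theorem of Banaszczyk \cite{Ban93}: for a full-rank lattice in $\mathbb R^N$, the Euclidean covering radius times the length of the shortest nonzero dual vector is at most $N/2$.

Put $T=H\delta^{-s}$, and consider the lattice of points
\[
\Bigl(\frac kT,\ \frac{k\theta_1-2\pi l_1}{\delta_1},\ \ldots,\ \frac{k\theta_d-2\pi l_d}{\delta_d}\Bigr),\qquad k\in\mathbb Z,\ l\in\mathbb Z^d .
\]
The required property holds if its covering radius is less than $1/2$. For this it suffices that all nonzero dual vectors have length greater than $d+1$. The dual vectors are
\[
\Bigl(T\Bigl(h_0-\frac{h^\rmT\theta}{2\pi}\Bigr),\ \frac{\delta_1h_1}{2\pi},\ \ldots,\ \frac{\delta_dh_d}{2\pi}\Bigr),\qquad h_0\in\mathbb Z,\ h\in\mathbb Z^d .
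\]
A nonzero one with $h=0$ has length at least $T>d+1$. A short one with $h\neq0$ must have $|h_j|\leq2\pi(d+1)/\delta_j$, which leaves $O(\delta^{-s})$ choices of $h$. For each of them, $h^\rmT\theta/2\pi$ is uniform modulo one, so it lies within $(d+1)/T$ of an integer with probability at most $2(d+1)/T$. The total probability is $O(\delta^{-s}/T)=O(1/H)$.

\end{document}
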